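# Polynomial Sample Complexity for Incremental Autonomous Exploration from Raw Observations with Arbitrary Distractors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study incremental autonomous exploration when the agent does not observe its state. It sees only raw observations, which also contain distractors, and it knows a class $\Phi$ containing a correct decoder. The latent MDP may be infinite and arbitrarily stochastic. The distractors may be any sequence that does not react to the agent: they need not be Markov, stationary or mixing.

We show that the problem has polynomial sample complexity as soon as the latent state occasionally, and detectably, stands still for one step. If this happens with probability $\lambda$, the cost is polynomial in $\log|\Phi|$, $1/\lambda$ and the number of incrementally controllable states, and it does not depend on the size of the world. Without such a condition the cost can be exponential in the exploration radius.

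The result follows from a reduction that runs any tabular algorithm on raw observations. When the agent can wait at will, the reduction errs in $O(N\log|\Phi|)$ runs of an algorithm that remembers $N$ states, and this is optimal.

## 1 Introduction

An agent without rewards should find out which states lie within its reach and learn to return to each of them. Lim and Auer [1] formalized this task so that its cost depends only on the *incrementally controllable* part of the world. Tarbouriech et al. [2] asked for near-optimal goal-reaching policies and gave the DisCo algorithm. Later work sharpened the rates and allowed countable state spaces [3, 4].

All of these algorithms are told the identity of the current state. The extension to function approximation was left open in [2]. It matters because methods such as Go-Explore [5] must decide from images whether they have seen a state before.

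Theory for raw observations has developed separately. Block MDPs have finitely many latent states and noise that is independent over time [6, 7]. Exogenous block MDPs (Ex-BMDPs) allow time-correlated distractors, but the polynomial guarantees known to us require one of the following:

- near-deterministic latent dynamics [8];
- observations that are already factored [9];
- a simulator that restores past observations [10];
- deterministic latent dynamics together with mixing distractors [11].

In this paper we require none of these, and we let the latent world be infinite. We assume instead that some action leaves the latent state unchanged with probability $\lambda>0$ and reports when it does. A no-op action gives $\lambda=1$. A rare, detectably dropped command gives a small $\lambda$. Our contributions are as follows.

- We give an algorithm, Standstill, that finds all incrementally $L$-controllable states and learns $(1+\epsilon)$-optimal policies for them from raw observations in polynomially many steps (Theorem 1). To our knowledge it is the first such guarantee with an unknown decoder.
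- We obtain it from a black-box reduction that applies to any tabular algorithm and any objective (Theorem 2).
- We prove that the assumption cannot be dropped, and that the reduction is optimal up to a constant when $\lambda=1$ (Theorem 3).

## 2 Incremental Exploration from Observations

### 2.1 Latent states and renderings

The latent MDP has a countable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, an unknown kernel $p$ and an initial state $s_0$. An action RESET leads from every state to $s_0$.

A policy is *restricted on* $\mathcal K\subseteq\mathcal S$ if it plays RESET outside $\mathcal K$. Let $V^\star_{\mathcal K}(g)$ be the least expected time to reach $g$ from $s_0$ with such a policy.

**Definition 1** ([1], in the fixed-point form of [4, Lemma 1]). For $L\ge1$, the set $\mathcal S_L^\to$ of incrementally $L$-controllable states is the smallest set $\mathcal K\ni s_0$ that contains every $g$ with $V^\star_{\mathcal K}(g)\le L$.

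By minimality, $V^\star_{\mathcal S_L^\to}(g)\le L$ for every $g\in\mathcal S_L^\to$.

The learner follows a single trajectory. At time $t$ it observes $x_t=F_t(s_t)$, where $F_t:\mathcal S\to\mathcal X$ is an unknown *rendering*.

**Assumption 1.** The sequence $(F_t)$ is arbitrary but fixed in advance. The learner knows a finite class $\Phi$ of functions on $\mathcal X$, with $|\Phi|\ge2$, containing some $\phi^\star$ such that $\phi^\star(F_t(s))=s$ for all $s$ and $t$.

Random renderings are covered by conditioning on them. This includes the single-trajectory Ex-BMDP, where $x_t\sim q(\cdot\mid s_t,\xi_t)$ for an exogenous process $(\xi_t)$: draw that process in advance, together with one observation for each pair $(s,t)$. RESET moves the agent but does not restart the distractors.

**Assumption 2.** There is a known action WAIT with known reliability $\lambda\in(0,1]$. Whatever the past, playing WAIT raises an observed flag with probability at least $\lambda$. When the flag is raised, the latent state has not changed.

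When the flag is not raised, WAIT may lead anywhere. For small $\lambda$ the agent therefore need not be able to stay in place.

### 2.2 The objective

**Definition 2.** Fix $L\ge1$, $\epsilon\in(0,1]$ and an evaluation horizon $H\in\mathbb N$. The learner stops in $s_0$ at some time $\tau$. It returns past observations $y_1,\dots,y_n$ and policies $\pi_1,\dots,\pi_n:\mathcal X\to\mathcal A$. It *succeeds* if both conditions hold:

1. The set $\mathcal K=\{\phi^\star(y_j)\}_j$ satisfies $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{(1+\epsilon)L}$.
2. Whenever $g=\phi^\star(y_j)\in\mathcal S_L^\to$, the time $T_g$ that $\pi_j$ takes to reach $g$, starting from $s_0$ at time $\tau$, satisfies
$$\mathbb E[\min(T_g,H)]\le(1+\epsilon)\,V^\star_{\mathcal S_L^\to}(g).$$

This is the multiplicative objective of [4], truncated at a horizon of the user's choice. We truncate because future renderings need not resemble past ones. Corollary 1 extends the guarantee to later starting times when the distractors mix.

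## 3 The Standstill Algorithm

Standstill has two parts. A tabular agent explores, and a *matcher* tells it which observations show the same state.

### 3.1 Archive agents

**Definition 3.** An *archive agent* with horizon $W$ and capacity $N$ is a randomized procedure of the following form. At each time $i=0,\dots,W$ it is told, for each earlier snapshot in order, whether the current state is the *same* as that snapshot or *different*. If $i<W$, it may then take a snapshot of the current observation, and it chooses an action. It takes at most $N$ snapshots, whatever answers it receives.

Every $W$-step tabular algorithm gives an archive agent with $N\le\min(W,|\mathcal S|)$, by naming states in their order of appearance.

A *matcher* answers these comparisons from the two observations. Answering "different" for equal states is a *false split*. Answering "same" for distinct states is a *false merge*. A run is *faithful* if it contains neither. The *ideal run* is the run in which all answers are correct.

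### 3.2 Learning the matcher

We train in sessions of $W$ steps, each followed by one RESET. We keep a distribution $\rho$ on $\Phi$, initially uniform, and renormalize it after each session. A decoder $\phi$ answers "same" on $(x,y)$ when $\phi(x)=\phi(y)$.

**Rule A (for $\lambda=1$).** Fix $\gamma\in(0,\frac12]$ and let $\eta=\gamma/(16N)$. The matcher of the session is a decoder $\psi\sim\rho$.

- *Play*, with probability $1-\gamma$. Run the agent. For each $\phi$, find the first comparison of the run on which $\phi$ and $\psi$ disagree, if there is one. Multiply $\rho(\phi)$ by $1+\eta$ if $\phi$ says "different" there, and by $1-\eta$ otherwise.
- *Audit*, with probability $\gamma$. Draw $J$ uniformly from $[N]$. Run the agent until its $J$-th snapshot, then WAIT for the rest of the session. Delete every decoder whose output changes during the wait.

**Rule B (for any $\lambda>0$).** Let $m=NW$, $\theta=1/(4mW)$ and $\eta=\lambda/(2m^2)$. The matcher says "different" exactly when the decoders that say so have mass greater than $\theta$. Draw a delay $d$ uniformly from $\{0,\dots,W-1\}$ and play RESET $d$ times. Then start the agent, cutting it off when the session ends.

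- *Play*, with probability $\frac12$. Multiply by $1+\eta$, once, the weight of each decoder that says "different" on some comparison that the matcher answered "same".
- *Audit*, with probability $\frac12$. Draw $J$ uniformly from $[N]$. At the $J$-th snapshot, play WAIT once and then RESET for the rest of the session. If the flag was raised, delete every decoder whose output changed on that step.

Under both rules, an audit that never reaches a $J$-th snapshot changes nothing.

### 3.3 Exploration and stopping

Given a guess $S$ for the number of controllable states, our archive agent has two phases.

1. It runs a DisCo-type procedure (Appendix B) for $W_0$ steps. This either aborts or returns at most $S$ snapshots, each with a policy. After an abort the agent only plays RESET.
2. It performs $M=\lceil4SH/\epsilon\rceil$ *rehearsals*. A rehearsal draws $j$ uniformly from $[S]$, runs the $j$-th policy for $H$ steps, and plays RESET. If there is no $j$-th policy, it plays RESET throughout.

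Its horizon is $W=W_0+M(H+1)$.

A *stage* with confidence $\delta'$ uses $K=\lceil3B/\delta'\rceil$, where $B$ is the bound of Theorem 2 below (with $\gamma=\frac12$ under Rule A). It draws $\kappa\in[K]$ and $I\in[M]$ uniformly and trains for $\kappa-1$ sessions. It then runs the agent with the next matcher, without delay or audit, and halts just before rehearsal $I$.

Standstill runs stages $i=1,2,\dots$ with $S=2^i$ and $\delta'=\delta/(2i^2)$, until the final run of a stage does not abort. It returns the snapshots and policies of that run, with each policy composed with the matcher.

## 4 Sample Complexity Analysis of Standstill

**Theorem 1.** Let Assumptions 1 and 2 hold. Write $S_\epsilon=|\mathcal S^\to_{(1+\epsilon)L}|$ and
$$\bar N=LS_\epsilon A,\qquad \bar W=\frac{L^2S_\epsilon^3A}{\epsilon^2}+\frac{S_\epsilon H^2}{\epsilon}.$$
With probability at least $1-\delta$, Standstill succeeds and stops after
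$$\widetilde O\!\left(\frac{\bar N\,\bar W\log|\Phi|}{\delta}\right)\text{ steps under Rule A},\qquad \widetilde O\!\left(\frac{\bar N^2\,\bar W^4\log|\Phi|}{\lambda\,\delta}\right)\text{ steps under Rule B}.$$
Here $\widetilde O$ hides logarithms of $L,S_\epsilon,A,H,1/\epsilon$ and $1/\delta$. The algorithm does not need to know $S_\epsilon$.

The main ingredient is the following reduction.

**Theorem 2.** Fix any archive agent with horizon $W$ and capacity $N$. Let $e_k$ be the probability that it would be unfaithful if run from the start of session $k$ with that session's matcher, without delay or audit. Then $\sum_{k\ge1}e_k\le B$, where
$$B=\frac{80N\log|\Phi|}{\gamma}\text{ under Rule A},\qquad B=\frac{16N^2W^3\log|\Phi|}{\lambda}\text{ under Rule B}.$$
The bound for Rule A also holds when the latent kernel varies with time.

### 4.1 Proof sketch

**False splits.** A decoder that splits two visits to a state must change its label for that state between the visits. The distractors do not react to the agent, so an agent that had stayed in the state would have seen the change. Under Rule A, an audit stays in the right state with probability $1/N$. Under Rule B, the random delay brings the agent to that state at the moment of the change.

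**False merges.** No experiment refutes a merge, and a constant decoder passes every audit. However, $\phi^\star$ is the finest decoder that never splits. We therefore reward decoders for drawing distinctions. The reward is small enough that the gains from false splits are paid for by deletions in audits.

**The potential.** Together these facts make $\log\rho(\phi^\star)$ rise in expectation at a rate proportional to $e_k$. It starts at $-\log|\Phi|$ and cannot exceed $0$. Audits follow the agent's own trajectories, so the argument never needs to cover the world.

### 4.2 Lower bounds

**Theorem 3.**

(i) For every integer $L\ge1$ and $\lambda\in[0,1]$, there is a family of instances with $A=4$, $|\Phi|=2^L$, $|\mathcal S^\to_{2L}|=L+1$ and WAIT of reliability $\lambda$, with the following property. On some instance of the family, any given learner needs $\frac14\min(2^L,1/\lambda)$ steps merely to visit all of $\mathcal S_L^\to$ with probability $\frac12$.

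(ii) For all $N\ge2$ and $b\ge1$, there is an archive agent of capacity $N$ and a class with $|\Phi|=2^b$, with the following property. For any method of producing matchers, some instance with $\lambda=1$ and a time-varying kernel has $\sum_ke_k\ge\lfloor N/2\rfloor\,b/4$.

Part (i) uses only noise that is independent over time. The obstacle is identifiability: a noisy view of one controllable state looks like many uncontrollable states. A single still step separates the two.

### 4.3 Comparison with earlier work

| | Latent dynamics | Latent space | Distractors | Further requirement |
|---|---|---|---|---|
| DisCo [2] | stochastic | finite | none | state observed |
| LAE [4] | stochastic | countable | none | state observed |
| PPE [8] | near-deterministic | finite | Markov | i.i.d. episodes |
| SimGolf [10] | stochastic | finite | Markov | local simulator |
| STEEL [11] | deterministic | finite | mixing | communicating MDP |
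| Standstill | stochastic | countable | arbitrary | RESET and WAIT |

For $H=\widetilde O(L)$ and $\lambda=1$, Theorem 1 gives $\widetilde O(L^3S_\epsilon^4A^2\log|\Phi|/(\epsilon^2\delta))$. Its dependence on $L$ and $\epsilon$ equals that of DisCo, once DisCo's error is expressed in relative terms. The exponents of $L$, $S_\epsilon$ and $A$ are larger than in the best tabular bounds [3, 4].

The closest idea is in STEEL, which follows deterministic cycles to see one latent state many times and waits for the distractors to mix. Here there are no such cycles and no mixing, and most latent states are never seen twice. Amortila et al. [12] reduce observable to latent problems by other means, using hindsight access to the latent state or self-predictive models. Our updates use multiplicative weights [13], and the random stopping time is the usual online-to-batch conversion.

### 4.4 Lasting policies and other objectives

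**Corollary 1.** Suppose that $F_t$ is a function of the state of a time-homogeneous Markov chain. Suppose also that, from any start, this chain is within total variation $2^{-n}$ of stationarity after $n\,t_{\rm mix}$ steps. Let $G=t_{\rm mix}\lceil\log_2(8H/\epsilon)\rceil$ and begin each rehearsal with $G$ RESET actions.

Then Theorem 1 holds with $H^2$ replaced by $H(H+G)$, and with condition 2 of Definition 2 required at every fixed starting time $t\ge\tau+G$ in place of $\tau$. The expectation now includes the future of the chain.

Theorem 2 is not tied to goal-reaching. Under Rule A, the expected number of the first $K$ sessions in which the learner departs from the ideal run is at most $\gamma K+80N\log|\Phi|/\gamma$. For the best $\gamma$ this gives $O(\sqrt{KN\log|\Phi|})$. In all other sessions, any tabular algorithm behaves exactly as if it saw the state. This covers, for example, reward-free and maximum-entropy exploration.

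## 5 Conclusion and Extensions

**Connections to deep RL.** Go-Explore keeps an archive of cells and depends on a good choice of cell representation. Our analysis supports a simple rule for learning one: among the representations that stay constant while the agent stands still, prefer the one that draws the most distinctions.

**Limitations and future work.** The updates enumerate $\Phi$, so the result is statistical rather than computational. The polynomial for Rule B has high degree, and both bounds are linear in $1/\delta$. Theorem 3(i) shows that Assumption 2 cannot be dropped when the cost must be independent of the size of the world. We do not settle whether polynomial bounds hold without it when the whole latent space is small.

# Appendix

## A Proof of Theorem 2

Each update has the form $\rho'(\phi)=\rho(\phi)u(\phi)/Z$, where $Z=\sum_\phi\rho(\phi)u(\phi)$. An audit never deletes $\phi^\star$. Since $-\log Z\ge1-Z$,
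$$\log\rho'(\phi^\star)-\log\rho(\phi^\star)\ \ge\ D:=\log u(\phi^\star)+1-Z.$$
Summing over any initial segment of sessions gives
$$\sum_k\mathbb E[D_k]\le\log|\Phi|.\tag{1}$$

Consider one session. Condition on the past and measure time from the start of the session. Let $\omega$ consist of the agent's coins and of independent uniform variables that generate the latent transitions, indexed by the agent's own clock. Fix $\omega$. This determines the ideal run, with states $s_i$ and with snapshots of states $c_j$ taken at times $i_j$. It also determines the run under any matcher, which follows the ideal run until its first wrong answer. The expectations below are over the remaining randomness.

### A.1 Rule A

Order the comparisons by time, and then by snapshot index. Let $\sigma$ be the $\rho$-mass of the decoders whose first wrong answer is a false split. Let $\mu$ be the mass of those whose first wrong answer is a false merge. The run is unfaithful with probability $\sigma+\mu$.

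**Play.** Write $u(\phi)=1+\eta\,g(\phi,\psi)$ with $g\in\{-1,0,1\}$. The runs driven by $\phi$ and by $\psi$ coincide up to their first disagreement, where exactly one of the two says "different". Hence $g(\phi,\psi)=-g(\psi,\phi)$, and so $\mathbb E[Z]=1$.

Moreover, $g(\phi^\star,\psi)=1$ if the first error of $\psi$ is a merge, and $g(\phi^\star,\psi)=-1$ if it is a split. As $\eta\le1/32$,
$$\mathbb E[D\mid\text{play}]=\mu\log(1+\eta)+\sigma\log(1-\eta)\ge\eta\left(\tfrac{31}{32}\mu-\tfrac{33}{32}\sigma\right).$$

**Audit.** Here $D$ is the deleted mass. Draw $\phi\sim\rho$ independently of $\psi$. Suppose that the first error of $\phi$ is a false split against snapshot $j$ at time $i$, and that $\psi$ makes no earlier error. Then the run of $\psi$ is in state $c_j$ at time $i_j<i$ and takes its $j$-th snapshot there. If $J=j$, the audit observes both $F_{i_j}(c_j)$ and $F_i(c_j)$, and it deletes $\phi$.

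Since $\phi$ and $\psi$ are exchangeable, the supposed event has probability at least
$$\sigma(1-\sigma-\mu)+\frac{\sigma^2}2\ \ge\ \frac{\sigma(1-\mu)}2,$$
where we used $\sigma\le1-\mu$. Thus $\mathbb E[D\mid\text{audit}]\ge\sigma(1-\mu)/(2N)$.

**Combining the two.** Using $\gamma/N=16\eta$,
$$\frac{\mathbb E[D]}\eta\ge(1-\gamma)\left(\tfrac{31}{32}\mu-\tfrac{33}{32}\sigma\right)+8\sigma(1-\mu).$$
If $\mu\le\frac34$, the right side is at least $\frac{31}{64}\mu+\frac{31}{32}\sigma$. If $\mu>\frac34$, then $\sigma<\frac14$ and the right side is at least $\frac12\cdot\frac{60}{128}>\frac15$. In both cases $\mathbb E[D]\ge\eta(\sigma+\mu)/5$.

Averaging over $\omega$ and the past gives $\mathbb E[D_k]\ge\eta e_k/5$, and (1) yields the claim. Time-homogeneity of the kernel was not used. ∎

### A.2 Rule B

The kernel is time-homogeneous, so the ideal run, read on the agent's clock, is the same for every delay $d$. Only the renderings and the cut-off time $W-d$ depend on $d$.

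Let $i^\star$ be the earliest agent time at which the matcher errs under any of the $W$ delays, with $i^\star=\infty$ if it never errs. If the undelayed run is unfaithful, then $i^\star<\infty$.

Call a pair $(d,j)$ *available* if $i_j<i^\star$ and $d+i_j<W$. For such a pair let
$$\Phi_{d,j}=\{\phi:\ \phi(F_{d+i_j}(c_j))\ne\phi(F_{d+i_j+1}(c_j))\},$$
and let $U$ be the sum of $\rho(\Phi_{d,j})$ over all available pairs. An audit that draws an available pair $(d,j)$ plays WAIT in state $c_j$ at time $d+i_j$. It therefore deletes $\Phi_{d,j}$ with probability at least $\lambda$.

Let $b$ be the mass of the decoders rewarded in a play session. There are at most $m$ comparisons, so $b\le m\theta$. Since $\log(1+\eta)\ge\eta/2$,
$$2\,\mathbb E[D]\ \ge\ \frac\eta2\,\mathbb P(\phi^\star\text{ is rewarded}\mid\text{play})-\eta\,\mathbb E[b\mid\text{play}]+\frac{\lambda U}{m}.\tag{2}$$

**Claim.** Consider a comparison with snapshot $j$ at agent time $i\le i^\star$ under delay $d$, where $s_i=c_j$. Every decoder that says "different" on it lies in $\Phi_{d',j}$ for some available pair $(d',j)$.

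To see this, note that the decoder labels $c_j$ differently at times $d+i_j$ and $d+i$. Its label therefore changes from $t$ to $t+1$ for some $t$ with $d+i_j\le t<d+i\le W$. Take $d'=t-i_j$. The pair $(d',j)$ is available because $i_j<i\le i^\star$ and $t<W$.

We now distinguish three cases.

- **No error ($i^\star=\infty$).** Every answer "same" is correct, so the claim gives $b\le U$. As $\eta\le\lambda/m$, inequality (2) gives $\mathbb E[D]\ge0$.
- **A false split occurs at $i^\star$.** The claim gives $U>\theta$. Hence
$$2\,\mathbb E[D]\ge\frac{\lambda\theta}m-\eta m\theta=\frac{\lambda}{8m^2W}.$$
- **A false merge occurs at $i^\star$.** Then $\phi^\star$ is rewarded under at least one delay. Hence
$$2\,\mathbb E[D]\ge\frac\eta{2W}-\eta m\theta=\frac{\lambda}{8m^2W}.$$

So $\mathbb E[D_k]\ge\lambda e_k/(16m^2W)$, and (1) yields the claim. ∎

## B The Tabular Phase

This phase follows the discover-then-plan scheme of [2, 4]. We adapt it so that it takes few snapshots, even when a state has infinitely many successors.

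### B.1 A simulation lemma

Write $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$.

**Lemma 1.** Consider two Markov chains on the same finite set, with kernels $p$ and $q$, and a goal $g$. Let $\alpha\in(0,1]$. Suppose that the expected hitting times $V$ of $g$ under $p$ are at most $C$, and that $h^2(p_s,q_s)\le\zeta\le\alpha^2/(36C)$ for all $s\ne g$. Then the expected hitting times under $q$ are at most $(1+\alpha)V$.

*Proof.* Let $\chi(v)=(1+\alpha)v-\alpha v^2/(4C)$ and $f=\chi(V)$. On $[0,C]$ we have $1+\alpha/2\le\chi'\le2$.

Fix $s\ne g$. Let $v=p_sV=V(s)-1$, and let $\nu^2$ be the variance of $V$ under $p_s$. Then
$$p_sf=\chi(v)-\frac{\alpha\nu^2}{4C},\qquad |f-\chi(v)|\le2|V-v|.$$
The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and the Cauchy–Schwarz inequality give $(q_s-p_s)f\le4\nu\sqrt\zeta+2\zeta C$. Maximizing over $\nu$,
$$q_sf\le\chi(v)+\frac{16\zeta C}\alpha+2\zeta C\le\chi(v)+\frac\alpha2\le f(s)-1.$$
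Since $f\ge0$, iterating this inequality bounds the hitting times under $q$ by $f\le(1+\alpha)V$. ∎

### B.2 The procedure

Given $S$ and a confidence $\delta_0$, set
$$\alpha=\frac\epsilon5,\qquad \zeta=\frac{\alpha^2}{108L},\qquad n_1=\left\lceil L\log\frac{3LSA}{\delta_0}\right\rceil,\qquad N=1+SAn_1.$$
Choose $n_2=\widetilde O(S/\zeta)$ such that $S^2AN(n_2+1)^{S+2}e^{-n_2\zeta}\le\delta_0/3$. Finally, set
$$Q=SAn_1+S^2An_2,\qquad \ell=\lceil8L\rceil\left\lceil\log_2\frac{3Q}{\delta_0}\right\rceil,\qquad W_0=1+Q(\ell+2).$$
Then $N=\widetilde O(LSA)$ and $W_0=\widetilde O(L^2S^3A/\epsilon^2)$.

Take a snapshot of $s_0$ and let $\mathcal K=\{s_0\}$. To sample a pair $(s,a)$ with $s\in\mathcal K$, play RESET, follow the stored policy for $s$ until $s$ is reached, and play $a$. Repeat the following round.

1. For each newly added $s\in\mathcal K$ and each action $a$, draw $n_1$ successors. Take a snapshot of each successor that matches no existing snapshot.
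2. For each $(s,a)\in\mathcal K\times\mathcal A$, draw $n_2$ fresh successors.
3. For each archived state $g$, form the empirical MDP on $\mathcal K\cup\{g,\bot\}$. Here $\bot$ stands for all other states and allows only RESET. Compute an optimal policy $\hat\pi_g$ for reaching $g$, and its value $\hat V(g)$ at $s_0$.
4. Add to $\mathcal K$ every archived $g\notin\mathcal K$ with $\hat V(g)\le(1+\alpha)L$, and store $\hat\pi_g$. If there is no such $g$, return $\mathcal K$ and the policies just computed for its states.

Abort if $|\mathcal K|>S$ or if $W_0$ steps have elapsed. Fill any unused time with RESET.

**Lemma 2.** In the ideal run, with probability at least $1-\delta_0$, one of the following holds.

- The procedure aborts and $S<S_\epsilon$.
- It returns a set with $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{(1+\epsilon)L}$. For every $g\in\mathcal S_L^\to$, the policy $\hat\pi_g$ reaches $g$ from $s_0$ in expected time at most $(1+\epsilon/2)V^\star_{\mathcal S_L^\to}(g)$.

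*Proof.* There are at most $S$ rounds, $N$ snapshots and $Q$ samples.

*Two good events.* Each pair has at most $L$ successors of probability at least $1/L$. Step 1 misses each of them with probability at most $e^{-n_1/L}$. So all of them are archived, except with probability $\delta_0/3$.

An empirical distribution of $n$ samples on $r$ points satisfies $\mathbb P(\mathrm{KL}(\hat p\|p)>\zeta)\le(n+1)^re^{-n\zeta}$ [14], and $h^2\le\mathrm{KL}$. The samples of step 2 are drawn after $\mathcal K$ and the archive have been fixed for the round. By the choice of $n_2$, every empirical row therefore has $h^2$-distance at most $\zeta$ from the true merged row, except with probability $\delta_0/3$.

*Accuracy.* If an optimal value at $s_0$ is at most $2L$, then RESET makes it at most $3L$ from every state. Lemma 1 with $C=3L$ then gives two implications:

- (a) If $V^\star_{\mathcal K}(g)\le2L$, then $\hat V(g)\le(1+\alpha)V^\star_{\mathcal K}(g)$.
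- (b) If $\hat V(g)\le2L$, then the true expected hitting time of $\hat\pi_g$ is at most $(1+\alpha)\hat V(g)$ from $s_0$, and at most $4L$ from every state.

*Added states.* We have $(1+\alpha)^2\le1+\epsilon/2$. By (b) and induction, every added state lies in $\mathcal S^\to_{(1+\epsilon)L}$.

*Running time.* By (b), Markov's inequality and the Markov property, a trip takes more than $\ell$ steps with probability at most $\delta_0/(3Q)$. So the time limit is never reached, except with probability $\delta_0/3$. An abort then implies $S<S_\epsilon$.

*Termination.* Suppose that the procedure returns while some $g\notin\mathcal K$ has $V^\star_{\mathcal K}(g)\le L$. Let $n(s,a)$ be the expected number of visits to $(s,a)$ by the optimal restricted policy before it reaches $g$. Then
$$\sum_{(s,a)\in\mathcal K\times\mathcal A}n(s,a)\,p(g\mid s,a)=1,\qquad\sum_{(s,a)}n(s,a)\le L.$$
Some pair thus has $p(g\mid s,a)\ge1/L$, so $g$ was archived. By (a) it would have been added, which is a contradiction. Definition 1 now gives $\mathcal S_L^\to\subseteq\mathcal K$.

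For $g\in\mathcal S_L^\to$ we then have $V^\star_{\mathcal K}(g)\le V^\star_{\mathcal S_L^\to}(g)\le L$. Applying (a) and then (b) finishes the proof. ∎

## C Proofs of Theorem 1 and Corollary 1

**One stage.** Use $\delta_0=\delta'/3$, and imagine the final run of the stage continued through all $M$ rehearsals. By Theorem 2 it is unfaithful with probability $\frac1K\sum_{k\le K}e_k\le\delta'/3$.

Let $E_r$ be the event that no wrong answer occurs before rehearsal $r$. Let $q_r$ be the conditional probability of a wrong answer during rehearsal $r$, given the matcher and everything before that rehearsal. Splitting according to the location of the first wrong answer,
$$\sum_{r\le M}\mathbb E[\mathbf 1_{E_r}q_r]\le\frac{\delta'}3.$$
Since $I$ is uniform on $[M]$, Markov's inequality gives $\mathbb P(E_I\text{ and }q_I>1/M)\le\delta'/3$. Also $\mathbb P(E_I^c)\le\delta'/3$. With probability at least $1-\delta'$, therefore, $E_I$ holds, $q_I\le\epsilon/(4SH)$, and the conclusion of Lemma 2 holds.

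Suppose that this event occurs and the run does not abort. Condition 1 of Definition 2 follows from Lemma 2.

Rehearsal $I$ would choose each returned policy with probability $1/S$. So each policy, run for $H$ steps from time $\tau$, meets a wrong answer with probability at most $\epsilon/(4H)$. Until then it acts as $\hat\pi_g$ does on the latent states. For $g\in\mathcal S_L^\to\setminus\{s_0\}$ we obtain
$$\mathbb E[\min(T_g,H)]\le\left(1+\frac\epsilon2\right)V^\star_{\mathcal S_L^\to}(g)+\frac\epsilon4.\tag{3}$$
As $V^\star_{\mathcal S_L^\to}(g)\ge1$, this gives condition 2. The case $g=s_0$ is trivial.

**All stages.** The failure probabilities sum to less than $\delta$. Outside the failure events, any output is correct, and the algorithm stops no later than the first stage with $2^i\ge S_\epsilon$. Each of these stages uses at most $K(W+1)$ steps, with $N=\widetilde O(\bar N)$, $W=\widetilde O(\bar W)$ and $1/\delta'=\widetilde O(1/\delta)$. Substituting the two values of $B$ proves Theorem 1. ∎

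**Corollary 1.** Theorem 2 holds for each realization of the renderings, and hence on average. Repeat the argument above, now conditioning $q_r$ on the past of the chain but not on its future.

After $G$ or more steps, the chain is within total variation $\epsilon/(8H)$ of stationarity. So, for each policy, the probability of a wrong answer when it starts at a time $t\ge\tau+G$ exceeds its probability in rehearsal $I$ by at most $\epsilon/(4H)$. This adds $\epsilon/4$ to the right side of (3), which remains at most $(1+\epsilon)V^\star_{\mathcal S_L^\to}(g)$. ∎

## D Proof of Theorem 3

**(i)** Take a complete binary tree of depth $L$. Two actions move to the two children, and act as RESET at the leaves. The other two actions are RESET and WAIT. An observation is a pair $(v,r)$, where $v$ is a node and $r\in[2L+1]$.

There is one instance for each leaf $z$.

- A node $v$ on the path from the root to $z$ is a single latent state. It is rendered as $(v,r)$, with $r$ drawn uniformly and independently at each time.
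- Any other node $v$ consists of the latent states $(v,r)$, each rendered as itself. Every unflagged transition to such a node draws $r$ uniformly.
- With probability $\lambda$, WAIT raises the flag and keeps the latent state. Otherwise it makes an unflagged transition to the current node.

Let $\Phi$ consist of the $2^L$ true decoders.

A given off-path state is first entered with conditional probability at most $1/(2L+1)$ per step. Its expected hitting time therefore exceeds $2L$ under every policy. Hence both $\mathcal S_L^\to$ and $\mathcal S_{2L}^\to$ equal the path to $z$.

Until the first flag, every instance shows the current node together with a fresh uniform $r$. This process does not depend on $z$, and it visits at most $T$ leaves in $T$ steps. For uniform $z$, the learner thus visits $z$ within $T$ steps with probability at most $\lambda T+2^{-L}T$. This is less than $\frac12$ when $T<\frac14\min(2^L,1/\lambda)$. ∎

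**(ii)** Let $W=N+1$, and let the actions be RESET, WAIT and GO. Divide the first $b\lfloor N/2\rfloor$ sessions into $b$ equal blocks, and give each block an independent uniform bit. For each session $k$, draw $J_k$ uniformly from $[N]$.

At time $i<N$ of session $k$, GO leads to the state $(k,i+1)$. At time $N+1$ it leads to $s_0$. At time $N$ its effect depends on the bit of the block.

- **Bit 0.** GO leads to $(k,J_k)$. From time $N+1$ of this session onward, that state is rendered as $(k,J_k,\sharp)$.
- **Bit 1.** GO leads to a new state $(k,*)$, which is rendered as $(k,J_k,\sharp)$.

In all other cases a state is rendered by its name. The true decoder depends only on the $b$ bits, so $|\Phi|=2^b$. The agent always plays GO and takes snapshots at times $1,\dots,N$.

Couple two instances that differ only in the bit of one block. Their observations agree unless, in some session $k$ of that block, the learner is in state $(k,J_k)$ at time $N$ and plays WAIT. Since $J_k$ is independent of everything seen before that moment, this has probability at most $1/N$ per session, and at most $\frac12$ over the block.

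So, in each session of the block, the two instances have the same matcher with probability at least $\frac12$. The agent's run compares $(k,J_k,\sharp)$ with the snapshot $(k,J_k)$, and the correct answer differs between the two instances. Averaging over the bit gives $e_k\ge\frac14$. Summing over the sessions and fixing an instance that attains at least the average proves the claim. ∎
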